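# Level-Spacing Distributions for Rough and Finely Tuned Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling limits of a β-ensemble are expected to depend only on the local shape of the equilibrium density. We prove this at soft edges of power type and at bulk points of positive density, for every β > 0 and every fixed, confining, locally Hölder continuous potential on the line. Suppose the density vanishes like $t^\alpha$, $\alpha>0$, at an edge, and the effective potential grows like $t^{\alpha+1}$ beyond it. Then the scaled eigenvalues converge to a law depending only on β, α and the ratio of the two leading coefficients. When α and this ratio have their Gaussian values, the limit is the Airy$_\beta$ process. Every edge of a real analytic potential is covered, the finely tuned ones included. At a point where the density is continuous and positive the limit is the Sine$_\beta$ process. The support may have any number of components.

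## I. INTRODUCTION AND SUMMARY OF RESULTS

### A. Introduction

Tracy and Widom [1] studied the limiting probability $E(n;s)$ that exactly $n$ eigenvalues of a large GUE matrix, scaled at the edge, exceed $s$. It is determined by the Airy kernel, and they found that

$$E(0;s)=\exp\Big(-\int_s^\infty (x-s)\,q(x)^2\,dx\Big),\qquad q''=sq+2q^3,\qquad q(s)\sim{\rm Ai}(s)\ \ (s\to\infty). \tag{1.1}$$

They regarded these as the laws of a universality class, to which an edge belongs unless the potential is finely tuned. This suggests that the limit at an edge is fixed by first-order information at that edge alone. For general β the Gaussian limits are the Airy$_\beta$ process [2] and, in the bulk, the Sine$_\beta$ process [3].

The known universality theorems assume more. For β = 2 the edge has been treated for analytic potentials [4] and for potentials with two Lipschitz derivatives [5]. In the bulk, Lubinsky's method [6, 7] requires very little smoothness, but it uses the determinantal structure. The edge for β = 1, 4 and polynomial potentials is in [8].

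For general β there are the theorems of Bourgade, Erdős and Yau [9], whose edge result is for β ≥ 1 and regular one-cut $C^4$ potentials, and of Krishnapur, Rider and Virág [10], for convex polynomials. Transport methods [11, 12, 13] cover very smooth regular potentials, including some with several cuts. A recent approach through loop equations is in [14].

At finely tuned edges the limits for β = 2 are known [15, 16]. For general β a limit was conjectured in [10], and we know of no earlier proof that one exists.

We prove three results, each for all β > 0. The first is a rigidity estimate which needs no derivative of the potential. The second is universality at every edge of power type, finely tuned or not. The third is universality at every bulk point where the density is continuous and positive.

### B. The Ensembles

We consider the probability density on $\mathbb R^N$ proportional to

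$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\ \prod_i e^{-\beta NV(\lambda_i)}\,w(\lambda_i), \tag{1.2}$$

where β, $V$ and $w\ge0$ do not depend on $N$. The reader may take $w=1$. Let Σ be the support of $w\,d\lambda$. We write $U^\sigma(z)=\int\log|z-y|\,d\sigma(y)$ and $\langle z\rangle=1+|z|$. The equilibrium measure $\mu_V$ minimizes $\int (V-\frac12U^\sigma)\,d\sigma$ among probability measures σ on Σ. Our global hypothesis is the following.

**(G)** The function $V:\mathbb R\to\mathbb R$ is locally Hölder continuous, $\liminf_{|\lambda|\to\infty}V(\lambda)/\log|\lambda|>1$, and $0<\int\langle\lambda\rangle^{-2}w\,d\lambda<\infty$. For some $C$ and $\theta\in(0,1)$, every interval $I$ of length at most 1 centered in ${\rm supp}\,\mu_V$ satisfies

$$\mu_V(I)\le C|I|^\theta,\qquad \int_I w\,d\lambda\ge C^{-1}|I|^{1/\theta}. \tag{1.3}$$

Condition (1.3) is automatic if $w$ lies between two positive constants (Sec. IIA). Under (G) the support of $\mu_V$ is compact. For a suitable constant $\ell_V$, the *effective potential*

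$$\zeta_V=V-U^{\mu_V}-\ell_V$$

vanishes on that support and is nonnegative on Σ.

Fix a point $b$ at which $w$ is continuous and positive. We make one of two local hypotheses.

**(E)** The measure $\mu_V$ has a density ρ in a left neighborhood of $b$, and for some positive α, $c$, κ,

$$\rho(b-t)\sim\pi^{-1}c^{\alpha+1}t^\alpha,\qquad \zeta_V(b+t)\sim\kappa\,(ct)^{\alpha+1}\qquad(t\downarrow0).$$

In this case we set $R=cN^{1/(\alpha+1)}$.

**(B)** The measure $\mu_V$ has a density ρ near $b$, and $\rho(b+t)\to\rho(b)>0$ as $t\to0$. In this case we set $\alpha=0$ and $R=N\rho(b)$.

Choose $\varepsilon_0>0$ so small that these relations, and $w(b+t)\sim w(b)$, hold up to a factor 2 within distance $\varepsilon_0$ of $b$. Put $R_0=\varepsilon_0R$.

The scaled eigenvalues are $\xi_j=R(\lambda_j-b)$. Let $\mu_N$ be the image of $N\mu_V$ under the same scaling, and set

$$X_N=\sum_j\delta_{\xi_j},\qquad \nu_N=X_N-\mu_N,\qquad \zeta_N(x)=N\zeta_V(b+x/R).$$

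### C. Rigidity

**Theorem 1.** *Assume (G) and either (E) or (B). There are $C$ and $N_0$ such that for $N\ge N_0$ and $A\ge2$ the following hold simultaneously with probability at least $1-C/A$:*

$$|\nu_N((u,v])|\le C\log^2(A\langle u\rangle\langle v\rangle)\qquad(\text{all }u<v), \tag{1.4}$$

$$\zeta_N(\xi_j)\le C\log(A\langle\xi_j\rangle)\qquad(\text{all }j), \tag{1.5}$$

$$|\xi_i-\xi_j|\ge(A\langle\xi_j\rangle)^{-C}\qquad(\text{all }i\ne j). \tag{1.6}$$

The important feature is that $N$ does not appear on the right sides. Much better probability bounds are known for regular analytic potentials [17].

The only probabilistic step in the proof is a form of Ameur's identity for weighted Lagrange polynomials [18]. The passage from bounds on a polynomial, and on its derivative at the zeros, to a squared logarithmic discrepancy goes back to Blatt [19].

### D. The Edge of the Spectrum

Under (E), let $x_1>x_2>\cdots$ be those $\xi_j$ which do not exceed $R_0$. Left edges are treated by reflection.

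**Theorem 2.** *Assume (G) and (E). For each $n$ the vector $(x_1,\dots,x_n)$ converges in distribution as $N\to\infty$, and the limit depends only on $(\beta,\alpha,\kappa)$. If $\alpha=1/2$ and $\kappa=2/3$, the limit is the law of the $n$ largest points of the Airy$_\beta$ process.*

*If also $\zeta_V>0$ on $\Sigma\cap(b,\infty)$, then with probability tending to 1 the points $x_1,\dots,x_n$ are the $n$ largest of all the scaled eigenvalues.*

Thus for β = 2 the formula (1.1) holds at every edge with $\alpha=1/2$, $\kappa=2/3$. The support may have infinitely many components, and $\mu_V$ may be singular elsewhere. Since ρ may have jumps accumulating at $b$, the potential need not be continuously differentiable in any neighborhood of $b$.

Suppose $w=1$ and $V$ is real analytic with $V/\log|\lambda|\to\infty$. Then every right edge satisfies (E) with $\alpha=2k+\frac12$ and $\kappa=1/(\alpha+1)$, for some integer $k\ge0$ [20, 4]. The finely tuned edges are those with $k\ge1$. So for each β and $k$ there is one limit law, common to all such potentials. We prove its existence and universality, but we do not identify it with the spectrum of the random operator proposed in [10].

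The proof conditions on the distant eigenvalues, as in [9]. Their influence is removed by combining the monotonicity of ordered log-gases (see, e.g., [21]) with a change of variables, a device used in [22, 11, 12].

### E. The Bulk of the Spectrum

**Theorem 3.** *Assume (G) and (B). Then $X_N$ converges in distribution, in the vague topology, to the Sine$_\beta$ process of density one.*

No averaging over $b$ is involved. For β = 2 this is close to the theorem of Levin and Lubinsky [7]. Given Theorem 1, the proof adapts two known arguments: that of Fröhlich and Pfister [23] for translation invariance, and the convexity in the gaps used by Erbar, Huesmann and Leblé [24].

## II. RIGIDITY

### A. Local Estimates

We first justify the assertions made after (1.3). By [25, Thm. I.1.3], $\mu_V$ has compact support, $\zeta_V\le0$ on the support, and $\zeta_V\ge0$ on Σ outside a set of capacity zero.

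Suppose $w$ lies between positive constants, and let $\theta<1$ be a Hölder exponent of $V$ near the support. For λ in the support these inequalities give $U^{\mu_V}(\lambda+t)\le U^{\mu_V}(\lambda)+C|t|^\theta$ for almost all $t$. By Poisson's formula,

$$\tfrac12\log2\cdot\mu_V([\lambda-r,\lambda+r])\le U^{\mu_V}(\lambda+ir)-U^{\mu_V}(\lambda)\le Cr^\theta .$$

So (1.3) holds in this case.

In general, (1.3) and the inequality $\log(1+s)\le Cs^{\theta/2}$ show that $U^{\mu_V}$ is Hölder continuous on ℂ. Hence $\zeta_V$ is locally Hölder continuous. Sets of capacity zero have Lebesgue measure zero, so $\zeta_V\ge0$ on all of Σ.

In the rest of this section $N$ is large, and constants do not depend on $N$, $A$ or the configuration. Write $U_N=U^{\mu_N}$, $S_N={\rm supp}\,\mu_N$ and $w_N(x)=w(b+x/R)$. The density of the $\xi_j$ is proportional to

$$\prod_{i<j}|\xi_i-\xi_j|^\beta\ \prod_i e^{-\beta(U_N+\zeta_N)(\xi_i)}\,w_N(\xi_i). \tag{2.1}$$

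We have $[-R_0,0]\subset S_N\subset[-CR_0,CR_0]$ and $N\le CR_0^{\alpha+1}$. On $[-R_0,R_0]$ the density of $\mu_N$ is at most $C|x|^\alpha$, while $0\le\zeta_N\le Cx_+^{\alpha+1}$ and $C^{-1}\le w_N\le C$. Put $\phi(x)=\langle x\rangle^{-\alpha-2}$. Splitting the integrals at $\pm R_0$ gives

$$\int\phi\,w_N\,dx\le C,\qquad\int\phi\,d\mu_N\le C. \tag{2.2}$$

**Lemma 1.** *There is a constant $p$ such that the following hold for all real $a$, with $r=r(a)=\frac14\langle a\rangle^{-p}$.*

*(i) $\mu_N([a-2r,a+2r])\le C$.*

*(ii) If $a\in S_N$, then $\zeta_N\le C$ on $[a-r,a+r]$, and $\int_{a-t}^{a+t}w_N\,dx\ge C^{-1}(t/\langle a\rangle)^{1/\theta}$ for $0<t\le r$.*

*(iii) Let $h=\log|Q|-U_N$, where $Q$ is a nonzero polynomial. The maximum of $h$ on the disc $|z-a|\le r$ exceeds its maximum on the boundary by at most $C$. If $h\le h(a)+\Lambda$ on the disc, then $h\ge h(a)-C$ for $|z-a|\le C^{-1}e^{-\Lambda}r$.*

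Proof. Every interval $I\subset[a-1,a+1]$ satisfies

$$\mu_N(I)\le C\langle a\rangle^{\alpha+1}|I|^\theta .$$

For $|a|\le R_0-1$ this follows from the density bound. Otherwise $N\le C\langle a\rangle^{\alpha+1}$, and it follows from (1.3). This gives (i) for large $p$. The same two cases give (ii), where in the second we use (1.3) and the Hölder continuity of $\zeta_V$.

On $|z-a|<2r$, the potential of the part of $\mu_N$ in $[a-2r,a+2r]$ has absolute value at most $C\langle a\rangle^{\alpha+1}r^\theta\log(1/r)$. This is bounded if $p$ is large. The potential of the remaining part is the real part of an analytic function $\omega$. So $h$ is within $C$ of $\log|Qe^{-\omega}|$, and (iii) follows from the maximum modulus principle and Schwarz's lemma. ∎

### B. An Upper Bound for the Characteristic Polynomial

Let $P(z)=\prod_j(z-\xi_j)$ and $g=\log|P|-U_N=U^{\nu_N}$. Define a random number $g_*$ by

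$$e^{\beta g_*}=\int e^{\beta(g-\zeta_N)(x)}\,\langle x\rangle^{-\beta}\phi(x)\,w_N(x)\,dx. \tag{2.3}$$

We shall show that $g$ stays close to $g_*$. The upper bound holds for every configuration: with $m=1+\beta^{-1}(\alpha+2+(p+1)/\theta)$,

$$g(z)\le g_*+m\log\langle z\rangle+C\qquad(z\in\mathbb C). \tag{2.4}$$

To prove it, let $\mathcal M$ be the maximum of $g(x)-m\log\langle x\rangle$ on $S_N$, attained at $a$. The function $g$ is subharmonic off $S_N$, including at infinity, because $\nu_N$ has total mass zero. Hence $g\le\mathcal M+m\log(CR_0)$ everywhere.

On $\{|z|<R_0\}\setminus S_N$ we compare $g$ with the harmonic function $2m\log|1+\sqrt z|$, using $\langle z\rangle\le|1+\sqrt z|^2\le2\langle z\rangle$. The maximum principle gives

$$g(z)\le\mathcal M+m\log\langle z\rangle+C\qquad(z\in\mathbb C).$$

In particular $g\le g(a)+C$ for $|z-a|\le1$. By Lemma 1(iii), $g\ge g(a)-C$ for $|z-a|\le r(a)/C$. Restricting (2.3) to this interval and using Lemma 1(ii), we obtain

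$$e^{\beta g_*}\ge C^{-1}e^{\beta g(a)}\langle a\rangle^{-\beta m}=C^{-1}e^{\beta\mathcal M}.$$

This proves (2.4).

### C. A Lower Bound

Put $g_j(z)=g(z)-\log|z-\xi_j|$. This function does not depend on $\xi_j$. By (2.1), the conditional density of $\xi_j$ given the other points is proportional to $e^{\beta(g_j-\zeta_N)}w_N$. Let $\mathbb E_j$ denote this conditional expectation, and set

$$Y_j=\phi(\xi_j)\,e^{-\beta(g_j-\zeta_N)(\xi_j)}\int e^{\beta(g_j-\zeta_N)}\phi\,w_N\,dx .$$

The exponential in front cancels against the conditional density, so

$$\mathbb E_jY_j=\mathbb E_j\phi(\xi_j)\cdot\int\phi\,w_N\,dx .$$

We have no bound yet on $T=\sum_j\phi(\xi_j)$, so we normalize by it. The number $T_j=1+T-\phi(\xi_j)$ does not depend on $\xi_j$ and lies between $T$ and $1+T$. Therefore

$$\mathbb E\sum_j\frac{Y_j}{T_j}=\int\phi\,w_N\,dx\cdot\mathbb E\sum_j\frac{\phi(\xi_j)}{T_j}\le C .$$

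By Markov's inequality, with probability at least $1-C/A$,

$$Y_j\le B:=A(1+T)\qquad(\text{all }j). \tag{2.5}$$

The rest of the proof is deterministic and takes place on this event.

Since $|x-\xi_j|\le\langle x\rangle\langle\xi_j\rangle$, the integral in $Y_j$ is at least $\langle\xi_j\rangle^{-\beta}e^{\beta g_*}$. So (2.5) gives

$$g_j(\xi_j)-\zeta_N(\xi_j)\ge g_*-C\log(B\langle\xi_j\rangle). \tag{2.6}$$

On the other hand, (2.4) on the circle $|z-\xi_j|=r(\xi_j)$ and Lemma 1(iii) give

$$g_j(z)\le g_*+C\log(2\langle\xi_j\rangle)\qquad(|z-\xi_j|\le r(\xi_j)). \tag{2.7}$$

These two inequalities yield (1.5) with $B$ in place of $A$.

Since $\zeta_N(\xi_j)\ge0$, they also allow us to use the second part of Lemma 1(iii). There is a closed disc $\Delta_j$ with center $\xi_j$ and radius $(B\langle\xi_j\rangle)^{-C}$ on which

$$g_j\ge g_*-C\log(B\langle\xi_j\rangle). \tag{2.8}$$

In particular $\Delta_j$ contains no other $\xi_i$, which is (1.6) with $B$ in place of $A$.

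By (2.8) there is a constant $m'$ such that $g\ge g_*-m'\log(B\langle z\rangle)$ on every $\partial\Delta_j$. Let σ be the restriction of $\mu_N$ to the interval of mass $m'$ whose right end-point is 0. It has bounded density and bounded support, so $|U^\sigma(z)-m'\log\langle z\rangle|\le C$. The function

$$-g-U^\sigma=U^{\mu_N-\sigma}-\log|P|$$

is subharmonic outside the discs and tends to $-\infty$ at infinity. It is therefore at most $-g_*+m'\log B+C$ there. Inside the discs we use (2.8) and $|z-\xi_j|\ge|{\rm Im}\,z|$. Together with (2.4), this proves

$$|g(z)-g_*|\le C\log(B\langle z\rangle)+\log^+\frac1{|{\rm Im}\,z|}\qquad(z\notin\mathbb R). \tag{2.9}$$

### D. Counting the Eigenvalues

For smooth $f$ of compact support in ℂ,

$$\int f\,d\nu_N=\frac1{2\pi}\iint(g-g_*)\,\Delta f\,dx\,dy. \tag{2.10}$$

First take a bump function equal to 1 on $|z-u|\le r(u)$ and supported in the disc of twice the radius. Then (2.9) and Lemma 1(i) show that $[u-r(u),u+r(u)]$ contains at most $C\log(B\langle u\rangle)$ of the $\xi_j$.

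Next let Θ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Let χ be a smooth function on ℂ, equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$. For $u<v$ put $L=\langle u\rangle+\langle v\rangle$ and

$$\Theta_u(x+iy)=\Theta\Big(\frac{x-u}{\varrho_u(y)}\Big),\qquad\varrho_u(y)=\sqrt{r(u)^2+y^2},\qquad f(z)=(\Theta_u-\Theta_v)(z)\,\chi(z/L).$$

The derivatives of $\Theta_u$ of order $n=1,2$ are $O(\varrho_u^{-n})$ and vanish unless $|x-u|\le\varrho_u$. By (2.9), their contribution to (2.10) is at most

$$C\int_{-2L}^{2L}\frac{\log(BL)+\log^+(1/|y|)}{\varrho_u(y)}\,dy\le C\log^2(BL).$$

The same holds for $\Theta_v$. The term containing $\Delta\chi$ contributes at most $C\log(BL)$.

On the real line $f$ differs from the indicator of $(u,v]$ only within $r(u)$ of $u$ and within $r(v)$ of $v$. We have bounded both $X_N$ and $\mu_N$ on these intervals. So (1.4) holds with $B$ in place of $A$.

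Finally, this estimate, an integration by parts and (2.2) give $T=\int\phi\,dX_N\le C\log^2B$. Hence $B\le CA\log^2B$, and so $\log B\le C\log A$. Theorem 1 follows.

## III. THE EDGE OF THE SPECTRUM

By rigidity, any two typical configurations have counting functions differing by $O(|u|^{1/8})$ as $u\to-\infty$. We deform one of them so that its counting function increases by $t|u|^{1/2}$. However small $t$ is, its distant points then lie to the right of those of the other. The potential of the added charge $|u|^{-1/2}du$ is constant along the negative axis, so the deformation changes the law of the first points only by $O(t)$. Monotonicity then shows that the distant points have no influence in the limit.

### A. A Model System

Put

$$F(u)=\frac{u_-^{\alpha+1}}{\pi(\alpha+1)},\qquad\zeta(u)=\kappa\,u_+^{\alpha+1},$$

and define $\gamma_j<0$ by $F(\gamma_j)=j$. Let $\mu^M$ be the measure $\pi^{-1}|u|^\alpha du$ on $[\gamma_M,0]$. For $x_1>\dots>x_M$ set

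$$H_M(x)=-\sum_{i<j}\log(x_i-x_j)+\sum_j(U^{\mu^M}+\zeta)(x_j).$$

Given $A>0$, let $\mathcal B$ be the set of decreasing $M$-tuples with

$$|x_j-\gamma_j|\le d_j:=A|\gamma_j|^{1/8-\alpha}\qquad(1\le j\le M).$$

In Secs. IIIA and IIIB constants depend only on α, β and $A$.

For $x\in\mathcal B$ put $\nu=\sum\delta_{x_j}-\mu^M$ and $D_x(u)=\nu((u,\infty))$. The point $u$ can separate $x_j$ from $\gamma_j$ only if $|\gamma_j-u|\le d_j$. This happens for $O(\langle u\rangle^{1/8})$ values of $j$, and for none if $u$ is large. Thus

$$|D_x(u)|\le C\langle u\rangle^{1/8},\qquad D_x(u)=0\quad(u\ge C). \tag{3.1}$$

Also $D_x$ has compact support, and $\int f\,d\nu=\int f'D_x\,du$ for smooth $f$.

Let $K<M$ and fix $y=(x_{K+1},\dots,x_M)$. We call $y$ *admissible* if the corresponding slice of $\mathcal B$ has positive measure in $\mathbb R^K$. We then write $\mathbf E_y$ for expectation under the density proportional to $e^{-\beta H_M}$ on that slice. Let $I_K$ be the smallest interval containing all $[\gamma_j-d_j,\gamma_j+d_j]$ with $j\le K$.

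### B. The Deformation

Let η be smooth and nonincreasing, with $\eta(u)=0$ for $u\ge-1$ and $\eta(u)=|u|^{1/2}$ for $u\le-2$. For small $t>0$ define $\psi(u)=u$ for $u\ge0$, and

$$F(\psi(u))+t\,\eta(\psi(u))=F(u)\qquad(u<0).$$

Then ψ is an increasing diffeomorphism of ℝ, with $\psi(u)\ge u$ and with equality for $u\ge-1$. For $v\le-2$,

$$\psi^{-1}(v)=v\,\big(1+t\pi(\alpha+1)|v|^{-\alpha-1/2}\big)^{1/(\alpha+1)} .$$

Consequently

$$\Big|\frac{d^n}{du^n}(\psi(u)-u)\Big|\le Ct\,\langle u\rangle^{1/2-n}\qquad(0\le n\le3), \tag{3.2}$$

$$\psi(u)-u\ge C^{-1}t\,|u|^{1/2-\alpha}\qquad(u\le-3). \tag{3.3}$$

We let ψ act on tuples coordinatewise.

**Lemma 2.** *For small $t$, any $K$, and $M\ge M_0(K,t)$, the function*

$$G(x)=\sum_{j\le K}\log\psi'(x_j)-\beta\,[H_M(\psi x)-H_M(x)]$$

*has oscillation at most $Ct$ on each slice of $\mathcal B$.*

Proof. Put

$$k(u,v)=\log\frac{\psi(u)-\psi(v)}{u-v},\qquad\Phi_M=U^{\psi_*\mu^M}-U^{\mu^M}.$$

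We have $k(u,u)=\log\psi'(u)$, $\zeta\circ\psi=\zeta$, and

$$\int k(u,v)\,d\mu^M(v)=U^{\psi_*\mu^M}(\psi(u))-U^{\mu^M}(u).$$

Substituting $\sum\delta_{x_j}=\mu^M+\nu$ into $\sum_{i,j}k(x_i,x_j)$, we find

$$H_M(\psi x)-H_M(x)=-\frac12\iint k\,d\nu\,d\nu+\frac12\sum_j\log\psi'(x_j)-\sum_j\Phi_M(\psi(x_j))+{\rm const}. \tag{3.4}$$

We take the three terms in turn. For $|u|\le|v|$,

$$|\partial_u\partial_vk|\le Ct\,\langle u\rangle^{-1/2}\langle v\rangle^{-2}.$$

When $|u-v|\le\langle v\rangle/2$ this follows from (3.2) and $e^k=\int_0^1\psi'(su+(1-s)v)\,ds$. Otherwise it follows from (3.2) and

$$\partial_u\partial_vk=\frac{\psi'(u)\psi'(v)e^{-2k}-1}{(u-v)^2}.$$

By (3.1), the first term of (3.4) is therefore bounded by

$$Ct\iint_{|u|\le|v|}\langle u\rangle^{-3/8}\langle v\rangle^{-15/8}\,du\,dv\le Ct .$$

On a slice, the sums of $\log\psi'(x_j)$ in (3.4) and in $G$ differ by constants from $\int(\psi''/\psi')D_x\,du$. This integral is $O(t)$ by (3.1) and (3.2).

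For the third term, the mass of $\psi_*\mu^M-\mu^M$ to the right of $u$ is $\min(F+t\eta,M)-\min(F,M)$. This lies between 0 and $t\eta(u)$, and equals $t\eta(u)$ for $u\ge\psi(\gamma_M)$. An integration by parts shows that $\Phi_M'\to t\Psi$ locally uniformly as $M\to\infty$, where

$$\Psi(v)=-{\rm p.v.}\int\frac{\eta'(u)}{v-u}\,du$$

is continuous. Now ${\rm p.v.}\int_0^\infty s^{-1/2}(s-a)^{-1}ds=0$ for $a>0$, and $\eta(u)-u_-^{1/2}$ is supported in $[-2,0]$. Hence for $v<-3$,

$$\Psi(v)=\int_{-2}^0\frac{\eta(u)-|u|^{1/2}}{(v-u)^2}\,du=O(v^{-2}).$$

If $x$ and $x'$ lie in the same slice, their values of $\sum_j\Phi_M(\psi(x_j))$ differ by

$$\int_{I_K}\Phi_M'(\psi(u))\,\psi'(u)\,(D_x-D_{x'})(u)\,du .$$

By (3.1) and the decay of Ψ, this is $O(t)$ once $M$ is large. ∎

We shall use the Holley–Preston inequality [26]. It states that if two probability densities on $\mathbb R^K$ satisfy

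$$p_1(x\vee x')\,p_2(x\wedge x')\ge p_1(x)\,p_2(x')\qquad(\text{all }x,x'), \tag{3.5}$$

then $\int fp_1\ge\int fp_2$ for every bounded nondecreasing $f$. Here ∨ and ∧ are the coordinatewise maximum and minimum.

**Lemma 3.** *Let $f$ be a bounded, Lipschitz, nondecreasing function of $x_1,\dots,x_n$, and let $\varepsilon>0$. There are $K\ge n$ and $M_0$ such that $|\mathbf E_yf-\mathbf E_{y'}f|\le\varepsilon$ for all $M\ge M_0$ and all admissible $y,y'$.*

Proof. Fix a small $t$. By (3.3) we can choose $K\ge n$ so that $\psi(\gamma_j-d_j)\ge\gamma_j+d_j$ for all $j>K$. Then $\psi y\ge y'$.

Let $p_1$ be proportional to $e^{-\beta H_M}$ on the slice of $\psi\mathcal B$ at $\psi y$, and let $p_2$ be the density of $\mathbf E_{y'}$. Since $\psi(u)\ge u$, the maximum of a point of $\psi\mathcal B$ and a point of $\mathcal B$ lies in $\psi\mathcal B$, and their minimum lies in $\mathcal B$. Moreover, for $a_1>a_2$ and $b_1>b_2$,

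$$(a_1\vee b_1-a_2\vee b_2)(a_1\wedge b_1-a_2\wedge b_2)\ge(a_1-a_2)(b_1-b_2).$$

Up to symmetry the only nontrivial case is $a_1\ge b_1>b_2\ge a_2$, where the difference is $(a_1-b_1)(b_2-a_2)$. The one-particle factors on the two sides of (3.5) agree. So (3.5) holds, and after a change of variables we obtain

$$\mathbf E_{y'}f\le\int fp_1=\frac{\mathbf E_y[(f\circ\psi)\,e^G]}{\mathbf E_y[e^G]}\le\mathbf E_yf+C_ft .$$

The last step uses Lemma 2, (3.2), and the boundedness of $x_1,\dots,x_n$ on $\mathcal B$. The constant $C_f$ does not depend on $t$, $K$ or $M$. Take $t\le\varepsilon/C_f$, and then exchange $y$ and $y'$. ∎

### C. Proof of Theorem 2

Fix $f$ as in Lemma 3, with $|f|\le1$, and fix $\varepsilon\in(0,\frac12)$. Put

$$D_N(u)=\nu_N((u,\infty))-\nu_N((R_0,\infty)).$$

For $u\le R_0$ this equals $n_N(u)-F_N(u)$, where $n_N(u)=\#\{j:x_j>u\}$ and $F_N(u)=\mu_N((u,R_0])$.

Recall that $\zeta_N(x)\ge\frac12\kappa x^{\alpha+1}$ on $[0,R_0]$, and that $\mu_N$ has no mass there. By (1.5) and then (1.4), there are a constant $A_1$ and events $\Omega_N$ of probability at least $1-\varepsilon^2$ on which

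$$x_1\le A_1,\qquad|D_N(u)|\le A_1\langle u\rangle^{1/8}\quad(u\in\mathbb R). \tag{3.6}$$

By (E), $F_N\to F$ locally uniformly. So for fixed $M$ and large $N$, on $\Omega_N$ the points $x_1,\dots,x_M$ exist, lie in a fixed compact set, and satisfy

$$|j-F(x_j)|\le(A_1+2)\langle x_j\rangle^{1/8}.$$

The mean value theorem then gives $(x_1,\dots,x_M)\in\mathcal B$, with an $A$ depending only on $A_1$ and α. In particular $(x_1,\dots,x_n)$ is tight.

Choose $K$ by Lemma 3 for this $A$, and let $M\ge M_0$ be large. Condition on the set of all scaled eigenvalues other than $x_1,\dots,x_K$. With probability at least $1-\varepsilon$, the conditional probability of $\Omega_N$ is at least $1-\varepsilon$. Fix such a value of the conditioning, and put $y=(x_{K+1},\dots,x_M)$.

Conditioning further on $(x_1,\dots,x_M)\in\mathcal B$ changes the expectation of $f$ by at most $2\varepsilon$. By (2.1), the resulting law is that of $\mathbf E_y$ reweighted by $\prod_{j\le K}e^{\beta W(x_j)}$, where

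$$W=U^{\tilde\nu}-(U^{\mu_N^M}-U^{\mu^M})-(\zeta_N-\zeta)+\beta^{-1}\log w_N,\qquad\tilde\nu=\nu_N-\sum_{j\le M}\delta_{x_j}+\mu_N^M .$$

Here $\mu_N^M$ is the restriction of $\mu_N$ to the interval of mass $M$ with right end-point 0. Its density converges boundedly and almost everywhere to that of $\mu^M$. So all terms of $W$ but the first converge to constants, uniformly on $I_K$, as $N\to\infty$.

Define $\tilde D$ from $\tilde\nu$ as $D_N$ was defined from $\nu_N$. It equals $D_N$ for $u\ge R_0$, and equals $(n_N-M)_+-(F_N-M)_+$ for $u<R_0$. Thus $|\tilde D(u)|\le A_1\langle u\rangle^{1/8}$. If $M$ is large and then $N$ is large, $\tilde D$ vanishes for $|u|\le|\gamma_M|/2$. Hence for $v\in I_K$,

$$|(U^{\tilde\nu})'(v)|=\Big|\int\frac{\tilde D(u)}{(v-u)^2}\,du\Big|\le CA_1|\gamma_M|^{-7/8},$$

with $C$ absolute.

We may therefore fix $M$ so that $\beta\sum_{j\le K}W(x_j)$ has oscillation at most ε on the slice, for all large $N$. Put $y^0=(\gamma_{K+1},\dots,\gamma_M)$, which is admissible. Lemma 3 now gives

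$$\limsup_{N\to\infty}\,|\mathbb Ef(x_1,\dots,x_n)-\mathbf E_{y^0}f|\le10\,\varepsilon. \tag{3.7}$$

The number $\mathbf E_{y^0}f$ depends on the ensemble only through β, α, κ and $A_1$. For any two ensembles we may take the same $A_1$. So (3.7) shows that $\mathbb Ef$ converges, and that the limit depends only on $(\beta,\alpha,\kappa)$. Bounded, Lipschitz, nondecreasing functions determine a probability law on $\mathbb R^n$. With tightness, this proves the first assertion.

The ensemble with $V=\lambda^2/4$ and $w=1$ satisfies (E) at $b=2$, with $\alpha=1/2$, $c=1$ and $\kappa=2/3$. By [2, Thm. 1.1] its largest eigenvalues, scaled as $N^{2/3}(\lambda-2)$, converge jointly to those of the Airy$_\beta$ process. This identifies the limit.

Under the last hypothesis of the theorem, $\zeta_V(\lambda)\ge C^{-1}\log(2+|\lambda-b|)$ on $\Sigma\cap[b+\varepsilon_0,\infty)$. For fixed $A$ and large $N$, (1.5) excludes eigenvalues from this set. Theorem 2 is proved.

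## IV. THE BULK OF THE SPECTRUM

We now assume (B). Then $\zeta_N=0$ on $[-R_0,R_0]$, the density of $\mu_N$ tends to 1 locally uniformly, and $\mu_N([-s,s])\le Cs$ for all $s>0$. Let $\Omega_N$ be the event of Theorem 1. Constants may now depend on $A$, which is sent to infinity last.

By Theorem 1 the processes $X_N$ are tight. Every subsequential limit $X$ is simple, and $X((0,s])/s\to1$ almost surely as $s\to\infty$. We show that $X$ is stationary, and then that the law of its gaps depends only on β.

### A. Translation Invariance

Fix $a\in\mathbb R$. Let χ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For large $L$ put

$$\eta(u)=\chi\Big(\frac{\log|u|}{\log L}\Big),\qquad\psi_\pm(u)=u\pm a\,\eta(u).$$

A change of variables in (2.1) gives, for bounded $f$ and large $N$,

$$\mathbb Ef(X_N)=\mathbb E\,[f(\psi_\pm X_N)\,e^{G_\pm}], \tag{4.1}$$

where $e^{G_\pm}$ is the ratio of densities times the Jacobian. Write $\eta[u,v]$ for the divided difference of η, and let $c_{ii}=1$ and $c_{ij}=\beta/2$ for $i\ne j$. Then

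$$\begin{aligned}G_++G_-={}&\sum_{i,j}c_{ij}\log\big(1-a^2\eta[\xi_i,\xi_j]^2\big)-\beta\sum_j\int\log\Big|1-\frac{a^2\eta(\xi_j)^2}{(\xi_j-y)^2}\Big|\,d\mu_N(y)\\&+\sum_j\log\frac{w_N(\psi_+(\xi_j))\,w_N(\psi_-(\xi_j))}{w_N(\xi_j)^2}.\end{aligned}$$

On $\Omega_N$ we have $X_N([-s,s])\le Cs$ for $s\ge1$. So the last two sums have at most $CL^2$ nonzero terms. These tend to zero uniformly as $N\to\infty$, because $w$ is continuous at $b$ and $\int_{\mathbb R}\log|1-s^{-2}|\,ds=0$.

For the first sum, let $\Gamma_0=[-2L,2L]$ and $\Gamma_i=\{2^iL<|u|\le2^{i+1}L\}$ for $i\ge1$. If $u\in\Gamma_i$, $v\in\Gamma_j$ and $i\le j$, then

$$|\eta[u,v]|\le\frac{C(1+j-i)}{2^jL\log L},$$

and $\eta[u,v]=0$ when $2^i\ge L$. On $\Omega_N$ the first sum is therefore bounded in absolute value by

$$\frac C{\log^2L}\sum_{i\le\log_2L}\ \sum_{j\ge i}2^{i-j}(1+j-i)^2\le\frac C{\log L}.$$

Thus $G_++G_-\to0$ in probability when $N\to\infty$ and then $L\to\infty$. Since $\mathbb Ee^{G_\pm}=1$,

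$$\mathbb E\,(e^{G_+/2}-e^{G_-/2})^2=2-2\,\mathbb Ee^{(G_++G_-)/2}\to0 .$$

It follows that $e^{G_+}\to1$ in probability, and hence in $L^1$. On $[-L,L]$ the map $\psi_+$ is translation by $a$. Applying (4.1) to continuous local functions $f$ shows that $X$ is stationary. By the ergodic theorem its intensity is 1.

### B. The Gaps

Let $f$ be a bounded Lipschitz function of $m$ variables. For $s_1<\dots<s_n$, with gaps $h_j=s_{j+1}-s_j$, put

$$f_n(s)=\frac1n\sum_{j=1}^{n-m}f(h_j,\dots,h_{j+m-1}).$$

We first show that $f_n$ is concentrated under a model law. Let $\mathcal C$ be the convex set of increasing $n$-tuples with

$$|s_j-j|\le n^{1/8},\qquad s_1\ge e^{-n^{1/8}},\qquad n-s_n\ge e^{-n^{1/8}}.$$

Let $\mathbf P_n$ be the law on $\mathcal C$ with density proportional to $e^{-\beta H}$, where

$$H(s)=-\sum_{i<j}\log(s_j-s_i)+\sum_j\int_0^n\log|s_j-y|\,dy .$$

Every term of $H$ is convex on $\mathcal C$. Keeping only the nearest-neighbor terms, we get

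$$H(s)+H(s')-2H\Big(\frac{s+s'}2\Big)\ge\sum_j\log\frac{(h_j+h_j')^2}{4h_jh_j'}\ge\sum_j\Big(\frac{h_j-h_j'}{h_j+h_j'}\Big)^2=:d(s,s').$$

Since $\sum(h_j+h_j')\le2n$, two applications of the Cauchy–Schwarz inequality give

$$|f_n(s)-f_n(s')|\le\frac Cn\sum_j|h_j-h_j'|^{1/2}\le C\,\big(d(s,s')/n\big)^{1/4}.$$

The Prékopa–Leindler inequality, used as by Maurey [27], gives

$$\mathbf P_n(E)\,\mathbf P_n(E')\le\exp\big(-\beta\inf_{E\times E'}d\big)$$

for Borel sets $E,E'\subset\mathcal C$. Let $m_n$ be a median of $f_n$ under $\mathbf P_n$. It depends only on β, $f$ and $n$. The last two inequalities yield

$$\mathbf P_n(|f_n-m_n|\ge\varepsilon)\le4\,e^{-n\varepsilon^4/C}. \tag{4.2}$$

Now let $x_0<x_1<\cdots$ be the positive scaled eigenvalues. Put $J=(x_0,x_{n+1})$ and $s_j=n(x_j-x_0)/|J|$ for $1\le j\le n$. Take $n$ large and then $N$ large. On $\Omega_N$, (1.4) gives $|x_j-j|\le C\log^2n$ for $j\le n+1$. With (1.6), this shows that $s\in\mathcal C$.

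Condition on all scaled eigenvalues except $x_1,\dots,x_n$, at a value for which $\Omega_N$ has positive conditional probability. Given also that $s\in\mathcal C$, the law of $s$ is $\mathbf P_n$ reweighted by $\prod_je^{\beta W(x_j)}$, where

$$W(x)=\int_{\mathbb R\setminus J}\log|x-y|\,d\nu_N(y)+\Big(\frac n{|J|}-1\Big)\int_J\log|x-y|\,dy+o(1).$$

The $o(1)$ is uniform as $N\to\infty$ with $n$ fixed.

By (1.4) and an integration by parts, the two displayed terms have derivatives at most $C\log^2n/{\rm dist}(x,\partial J)$ in absolute value. Their total variation over the range allowed by $\mathcal C$ is thus at most $Cn^{1/8}\log^2n$. The counting functions of two points of $\mathcal C$ differ by at most $Cn^{1/8}$. So $\beta\sum_jW(x_j)$ has oscillation at most $n^{1/3}$ on $\mathcal C$, and (4.2) gives

$$\limsup_{N\to\infty}\mathbb P\big(\Omega_N\cap\{|f_n(s)-m_n|\ge\varepsilon\}\big)\le4\exp\big(n^{1/3}-n\varepsilon^4/C\big).$$

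On $\Omega_N$ we also have $|f_n(s)-f_n(x_1,\dots,x_n)|\le Cn^{-1}\log^2n$. We pass to the limit $X$, which almost surely has no point at 0, and label its positive points in the same way. It follows that

$$\mathbb Ef_n(x_1,\dots,x_n)-m_n\to0\qquad(n\to\infty). \tag{4.3}$$

### C. Proof of Theorem 3

The expectation of $f$, applied to the first $m$ gaps under the Palm measure of $X$, equals

$$\frac1n\,\mathbb E\sum_{x_j\in(0,n]}f(x_{j+1}-x_j,\dots,x_{j+m}-x_{j+m-1})$$

for every $n$. Since $X((0,n])/n\to1$ in $L^1$, this differs from $\mathbb Ef_n$ by $o(1)$. By (4.3) it equals $\lim m_n$, which depends only on β and $f$.

A stationary simple point process of intensity 1 which is almost surely nonempty is determined by the Palm law of its gaps [28, Ch. 13]. Hence all subsequential limits coincide, for all ensembles with the given β which satisfy (G) and (B). For $V=\lambda^2/4$, $w=1$ and $b=0$, the limit is the Sine$_\beta$ process [3, Thm. 1]. This proves Theorem 3.
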